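# DMI-Clustering Meets Counter Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Determinant MaxImization (DMI)-clustering is an affine-invariant clustering method that Kong introduced to aggregate crowd feedback without ground truth. For $n$ points in dimension $d$, Kong gave an exact algorithm running in time $n^{O(d^3)}$ and a Lloyd-style heuristic, k-cofactors. We study how efficient these two approaches can be.

We show that k-cofactors can cycle on five points in the plane, and that in dimension $d\ge6$ it can simulate any machine with $(d-4)(d-5)$ bounded counters. Consequently, for every fixed $d\ge 6$, it can take $\Omega(n^{(d-4)(d-5)})$ iterations to stop, without ever meeting a tie. A run without ties visits only $O(n^{d^2-1})$ clusterings, so the worst-case exponent of such runs is $d^2-O(d)$, the same as for exhaustive search over linear partitions. This bound is unconditional.

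For exact optimization, the exponent can be lowered to $d^2+O(1)$, but not to $o(d^2)$ unless $K$-Clique on $N$ vertices can be solved in time $g(K)N^{o(K)}$. When $d$ is part of the input, deciding whether k-cofactors stops is PSPACE-complete, and finding a local maximum by any method is PLS-complete.

## 1 Introduction

Suppose a crowd answers $n$ multi-choice questions with $k$ options each, and we want one answer per question. Each question's feedback is a probability vector, hence a point in dimension $d=k-1$. Kong [7] proposed to split these points into $k$ clusters so as to maximize a determinant. In a large crowd, reporting strategies act on the points by a common affine map. As long as this map is invertible, it does not affect the best clustering.

To use the method, we have to compute the clustering. Kong gives two ways. One enumerates $O(n^{k(k-1)(k+1)})$ linear partitions. The other, k-cofactors, alternates between computing a linear partition from the current clusters and reassigning all points accordingly. It resembles Lloyd's algorithm for k-means, and its fixed points are the local maxima of the objective. Lloyd's algorithm always improves its objective and therefore stops. The next example shows that k-cofactors does not share this property.

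**Example 1.1.** Five questions with options A, B, C receive the following feedback, in percent:
$$(26,49,25),\quad(26,25,49),\quad(37,39,24),\quad(37,24,39),\quad(44,28,28).$$
The surprisingly popular answers [12] are B, C, B, C, A. Started there, k-cofactors moves to B, C, A, A, A, then back, and alternates forever. Neither clustering is a local maximum. We verify this in Section 2.

One might hope that short oscillations are the only thing that goes wrong, or that another algorithm avoids enumeration. We show that k-cofactors can carry out an arbitrary computation with about $d^2\log n$ bits of memory. We also show that the objective can encode a clique with $\Omega(d^2)$ vertices.

**Our results.**

- **k-cofactors & Counter machines.** For $d\ge 6$, k-cofactors simulates any machine with $(d-4)(d-5)$ bounded counters (Theorem 3.2). For fixed $d$, the number of points is linear in the counter bound. Thus its longest tie-free runs visit between $\Omega(n^{d^2-9d+20})$ and $O(n^{d^2-1})$ clusterings. The lower bound holds both for runs that stop and for cycles. With $d$ in the input, deciding whether it stops is PSPACE-complete. All these runs start from the surprisingly popular answers.
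- **Exact optimization & Cliques.** $K$-Clique reduces in polynomial time to DMI-clustering in dimension $4\lceil\sqrt K\rceil$ (Theorem 4.1). So the problem is NP-hard, and W[1]-hard in the parameter $d$. The exponent $O(d^2)$ of Lemma 2.2 is optimal up to a constant factor unless $K$-Clique has a $g(K)N^{o(K)}$ algorithm. With $d$ in the input, finding a local maximum is PLS-complete (Theorem 4.2).

Both lower bounds rest on one idea. A few large points keep the matrix of cluster sums close to a prescribed matrix. Many small points lie near the boundaries between clusters, and they use the individual entries of that matrix as storage.

### 1.1 Related Work

DMI-clustering and k-cofactors are due to Kong [7], who presents the latter as a heuristic and makes no claim about termination. We know of no earlier lower bound for k-cofactors, and of no earlier lower bound on the exponent of exact DMI-clustering.

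For Lloyd's algorithm, Arthur and Vassilvitskii [1] and Vattani [15] construct superpolynomially and exponentially long runs. Roughgarden and Wang [13] prove that predicting its output is PSPACE-complete. Those constructions use many clusters, and their runs necessarily stop. Here the number of clusters is $d+1$, stopping is itself hard to decide, and the bounds agree in the leading term of the exponent.

Our simulation passes through a threshold network. Symmetric threshold networks have period at most two under parallel updates [6], and Orponen [11] uses a clock to simulate asymmetric networks by symmetric ones. We borrow the idea of a clock. Ours switches between two matrices of cluster sums, which lets a point read one quantity and write another. Counter machines are classical [8].

Enumerating the cells of a hyperplane arrangement is a standard approach to vector partition problems [10], and Lemma 2.2 adapts it to the determinant. Froese et al. [5] encode cliques by sums of hinge functions, with dimension linear in the clique size. We use hinge functions too, but store one vertex per matrix entry. Ohsaka [9] proves W[1]-hardness of selecting vectors of maximum volume. Bai, Fomin and Xu [3] prove that an $n^{o(kd)}$ algorithm for k-means would give an $N^{o(K)}$ algorithm for Clique. These results concern different objectives. Following [3], which discusses the announced refutation of the Exponential Time Hypothesis, we state our conditional bound directly in terms of Clique.

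## 2 DMI-Clustering in Centered Coordinates

**Setting.** The input consists of $n$ rational points that affinely span $\mathbb R^d$, where $d\ge2$. By translating, we assume that they sum to zero. Let $\tilde A$ have a row $(x^\top,1)$ for each point $x$. A clustering into clusters $0,1,\dots,d$ is a 0-1 assignment matrix $C$, and its *score* is $|\det C^\top\tilde A|$. DMI-clustering maximizes the score.

An iteration of k-cofactors sends every point to a cluster indexing a largest entry of its row in $\tilde A(C^\top\tilde A)^{-1}$. The algorithm stops at a *fixed point*, that is, a clustering of nonzero score in which every point is already in such a cluster. A run is *tie-free* if all its clusterings have nonzero score and all these largest entries are unique.

Write $y(c)$ for the $c$-th coordinate of a vector $y$, with the conventions $y(0)=0$ and $e_0=0$. Let $v_c$ be the sum of cluster $c$, and let $V$ be the matrix with columns $v_1,\dots,v_d$.

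**Lemma 2.1.** *The score equals $n|\det V|$. If it is nonzero, then:*

1. *k-cofactors sends $x$ to a cluster $c\in\{0,\dots,d\}$ maximizing $(V^{-1}x)(c)$.*
2. *The clustering is a fixed point if and only if no move of a single point increases the score.*
3. *At a fixed point, $\|V^{-1}x\|_\infty\le1$ for every point $x$.*

*Proof.* The rows of $C^\top\tilde A$ are $(v_c^\top,n_c)$, where $n_c$ is the size of cluster $c$. They sum to $(0,n)$, which gives the formula for the score.

The row of $\tilde A(C^\top\tilde A)^{-1}$ belonging to $x$ lists the coefficients in $(x,1)=\sum_c\gamma_c(v_c,n_c)$. Since $v_0=-\sum_{c\ge1}v_c$, the vector $\lambda_x=V^{-1}x$ satisfies $\lambda_x(c)=\gamma_c-\gamma_0$. This proves (1).

Moving $x$ from $c$ to $j$ adds $x(e_j-e_c)^\top$ to $V$, so it multiplies $\det V$ by $1+\lambda_x(j)-\lambda_x(c)$. If the clustering is not a fixed point, some such factor exceeds one. If it is a fixed point, then for $j\ne c$ the numbers $\lambda_x(c)-\lambda_x(j)$, with $x$ ranging over cluster $c$, are nonnegative and sum to one. So each lies in $[0,1]$. This gives (2), and (3) follows because $\lambda_x(0)=0$. ∎

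**The standard start.** This is the clustering that sends $x$ to $\operatorname{argmax}_c x(c)$. It is the initialization in Kong's demonstration of k-cofactors.

Any instance can be presented as crowd feedback through the injective affine map
$$x\mapsto\Big(\tfrac1k+t\big(x(c)-\tfrac1k\textstyle\sum_jx(j)\big)\Big)_{c=0}^d$$
with small $t>0$. This preserves ratios of scores and runs of k-cofactors. The mean feedback is uniform, so the standard start consists of the surprisingly popular answers. All our lower bounds therefore apply to aggregation with $k=d+1$ options.

**Verifying Example 1.1.** Its feedback vectors are $(34,33,33)+(3x(c)-x(1)-x(2))_{c=0}^2$ for the points
$$(8,0),\quad(0,8),\quad(1,-4),\quad(-4,1),\quad(-5,-5).$$
The start has $V=\left(\begin{smallmatrix}9&-4\\-4&9\end{smallmatrix}\right)$, with determinant $65$ and inverse $\frac1{65}\left(\begin{smallmatrix}9&4\\4&9\end{smallmatrix}\right)$. The third and fourth points move to cluster $0$, and the others stay. Now $V=8I$, with determinant $64$, and the next iteration restores the start. Moving only one of the two points gives determinant $72$.

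**Lemma 2.2 (Upper bounds).** *A tie-free run visits at most $2(3n)^{d^2-1}$ distinct clusterings besides its start. An optimal clustering can be found in time $(3n)^{d^2}\ell^{O(1)}$, where $\ell$ is the input length.*

*Proof.* Points at the origin do not affect $V$, and we ignore them. In the space of $d\times d$ matrices $Y$, consider the $H=nd(d+1)/2$ hyperplanes $(Yx)(c)=(Yx)(c')$. They pass through the origin, so by [4] the number of cells is at most
$$2\sum_{i<d^2}\binom{H-1}{i}\le2\Big(\frac{eH}{d^2-1}\Big)^{d^2-1}\le2(3n)^{d^2-1}.$$
Each cell determines the clustering $x\mapsto\operatorname{argmax}_c(Yx)(c)$. Every tie-free iteration produces one of these clusterings, which proves the first claim.

The convex hull of all matrices $V$ is the Minkowski sum $P=\sum_x\operatorname{conv}\{xe_c^\top:0\le c\le d\}$. The determinant is affine in each summand separately, because changing one summand is a rank-one update. Take a maximizer of $\det$ on $P$, and let $F$ be the face containing it in its relative interior. Then $F$ is a sum of faces of the summands, and the maximizer is a sum of points in their relative interiors. A separately affine function with an interior maximum is constant. So every vertex of $F$ is also a maximizer.

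A vertex of $P$ maximizes $\operatorname{tr}(YV)$ for an open set of matrices $Y$, so it comes from a cell. Swapping two cluster names reverses the sign of $\det V$, so maximizing $\det V$ maximizes the score. Finally, the cells can be listed in polynomial time per cell [2]. ∎

## 3 k-cofactors & Counter Machines

This section shows that the first bound of Lemma 2.2 is nearly attained.

**Definition 3.1 (Counter machine).** A machine has $r$ counters with values in $\{0,\dots,N\}$ and states $0,\dots,S$, where $N,S\ge1$. It starts in state $0$ with all counters zero, and it halts in state $S$. Each state $f<S$ specifies a counter, a nondecreasing map $\psi_f:\{0,\dots,N\}\to\{0,\dots,N\}$, and an arbitrary map $\phi_f:\{0,\dots,N\}\to\{0,\dots,S\}$. If the specified counter has value $z$, one step changes it to $\psi_f(z)$ and changes the state to $\phi_f(z)$.

**Theorem 3.2.** *Let $d\ge6$ and $r=(d-4)(d-5)$. Given a machine with $r$ counters, one can construct in time $\mathrm{poly}(d,S,N)$ at most $16rSN$ rational points in $\mathbb R^d$ with the following properties. Let $C_1,C_2,\dots$ be the run of k-cofactors from the standard start $C_1$.*

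- **Tie-free.** *The run is tie-free.*
- **Faithful.** *For every $t\ge1$ up to the halting time, $C_{2t}$ determines the machine's configuration after $t$ steps.*
- **Halting.** *The run stops if and only if the machine halts.*

**Corollary 3.3 (Long runs).** *Let $d\ge6$, $r=(d-4)(d-5)$ and $n\ge32r^2$. On some instance with at most $n$ points in $\mathbb R^d$, the run from the standard start is tie-free, visits at least $(n/(32r^2))^{r}$ distinct clusterings, and then stops. On another such instance, it enters a cycle of at least that length.*

*Proof.* Let $N=\lfloor n/(32r^2)\rfloor$. Use $S=2r$ non-halting states $\mathrm{inc}_i$ and $\mathrm{reset}_i$, for $i\in[r]$, starting in $\mathrm{inc}_1$. Both states act on counter $i$.

State $\mathrm{inc}_i$ applies $z\mapsto\min(z+1,N)$. It jumps to $\mathrm{inc}_1$ if $z<N$, and to $\mathrm{reset}_i$ otherwise. State $\mathrm{reset}_i$ writes zero and jumps to $\mathrm{inc}_{i+1}$.

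This machine counts in base $N+1$, so it passes through all $(N+1)^r$ counter vectors. Take $\mathrm{inc}_{r+1}$ to be the halting state for the first claim, and $\mathrm{inc}_1$ for the second. ∎

**Corollary 3.4 (Termination).** *When $d$ is part of the input, deciding whether k-cofactors reaches a fixed point from the standard start is PSPACE-complete. This holds for every deterministic polynomial-time tie-breaking rule that depends only on the input and the current clustering.*

*Proof.* Simulating $(d+1)^n$ iterations takes polynomial space and decides the question.

For hardness, take a polynomial-space Turing machine with a binary tape that halts exactly when it accepts. Store the tape in counters with $N=1$, and store the control state and head position in the state $f$. Reading a cell uses the identity map, and writing uses a constant map. Both are nondecreasing. An initial sequence of states writes the input. Now apply Theorem 3.2. ∎

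### 3.1 Proof of Theorem 3.2

We first express the machine as a two-layer threshold network. We then build a clock and turn each gate into one point.

Put $m=d-4$. Call the coordinates $1,\dots,m$ *ordinary*. Name the other four $h_+,h_-$ (the *heads*) and $\alpha,\beta$ (the *clock coordinates*). Index the counters by ordered pairs $s=(i,j)$ of distinct ordinary coordinates. Give state $S$ an idle instruction, which changes nothing.

#### Step 1: The network

The network has *memory gates* and *work gates*, and the two layers are updated alternately. A gate $g$ has:

- a *home* $c_g$, which is an ordinary or head coordinate;
- a *read vector* $R_g\ge0$ with $R_g(c_g)=0$;
- a *write vector* $W_g$;
- a threshold $\theta_g$.

Both vectors are indexed by the ordinary and head coordinates, and unspecified entries are zero. Gate $g$ *fires* if its input
$$\sum_{g'}W_{g'}(c_g)\,R_g(c_{g'})\tag{1}$$
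exceeds $\theta_g$, where $g'$ ranges over the firing gates of the other layer.

Define the *message* $M(c'\to c)$ as the sum of $W_{g'}(c)$ over those firing gates whose home is $c'$. Then (1) equals $\sum_{c'}R_g(c')M(c'\to c_g)$.

**Memory gates.** These have $W=R$. They encode a configuration $(f,z)$ as follows.

- For each counter $s=(i,j)$ and each $t\in[N]$, there is a gate with home $j$ and $R=e_i$. It fires when $z_s\ge t$.
- For each $t\in[S]$, there are two gates with $R=e_1+\dots+e_m$. One has home $h_+$ and fires when $f\ge t$. The other has home $h_-$ and fires when $S-f\ge t$.

The resulting messages to an ordinary coordinate $i$ are
$$M(j\to i)=z_{(i,j)},\qquad M(h_+\to i)=f,\qquad M(h_-\to i)=S-f.$$

**Work gates.** Let $\psi_{s,f}(z)$ be the new value of counter $s$ in state $f$ when its old value is $z$, plus $(z+1)/(4N+4)$. This function of $z$ is positive and strictly increasing, and it exceeds the true new value by at most $1/4$. Let $\phi_{s,f}=\phi_f$ if state $f$ specifies counter $s$, and let $\phi_{s,f}=0$ otherwise. The next state is then $f'=\sum_s\phi_{s,f}(z_s)$.

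For a function $\chi$ on $\{0,\dots,N\}$, put $\hat\chi(0)=(\chi(0)+\chi(N))/2$, and put $\hat\chi(t)=(\chi(t)-\chi(t-1))/2$ for $t\ge1$. Telescoping gives
$$\chi(z)=\sum_{t=0}^N\hat\chi(t)\,\big(2\cdot\mathbf 1[z\ge t]-1\big).\tag{2}$$

Let $L=1000((N+1)^2+S)$. For every counter $s=(i,j)$, state $f_0$, value $t\in\{0,\dots,N\}$ and sign $\sigma=\pm1$, create a work gate with home $i$. Writing $b=\hat\psi_{s,f_0}(t)>0$ and $w=\hat\phi_{s,f_0}(t)$, its vectors are
$$R(j)=W(j)=b,\quad R(h_+)=L+\sigma(N+1)b,\quad R(h_-)=L,\quad W(h_\pm)=\pm w.$$
Its input is $b\,(z_s+\sigma(N+1)f)+LS$. Choose its threshold so that it fires exactly when
$$z_s+\sigma(N+1)(f-f_0)>t-\tfrac12.$$

Consider the two gates that differ only in $\sigma$. If $f\ne f_0$, exactly one of them fires. If $f=f_0$, both fire when $z_s\ge t$, and neither fires otherwise. So the number that fire is $1+\mathbf 1[f=f_0](2\cdot\mathbf 1[z_s\ge t]-1)$. By (2), the work gates send the messages
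$$M(i\to j)=\text{const}+\psi_{s,f}(z_s),\qquad\sum_iM(i\to h_\pm)=\text{const}\pm f',$$
where the constants do not depend on the configuration. These are precisely the inputs of the memory gates. We can therefore choose the memory thresholds so that those gates encode the next configuration, with every input at distance at least $1/4$ from its threshold.

Add one more work gate, the *sentinel*. It has home $1$, $W=0$, $R(h_+)=\Lambda$, $R(h_-)=\Lambda+1$, and threshold $\Lambda S+\frac12$. Here $\Lambda\ge L$ is fixed in Step 3. The sentinel fires exactly when $f<S$.

#### Step 2: The clock

Let $0<\delta<1/10$ be a parameter, and let $p,q$ be the vectors in the table below. Define
$$V_{\rm off}=I,\qquad V_{\rm on}=I+pe_\alpha^\top+qe_\beta^\top,\qquad V_{\rm end}=I+pe_\alpha^\top.$$
The last four rows of the table can be checked by multiplication.

| | $\alpha$ | $\beta$ | $h_+$ | $h_-$ | each ordinary coordinate |
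|---|---|---|---|---|---|
| $p$ | $1/8$ | $-1/2$ | $-1/2$ | $-1/4$ | $-\delta$ |
| $q$ | $-1/2$ | $0$ | $-1/4$ | $-1/2$ | $-\delta$ |
| $V_{\rm on}^{-1}e_\alpha$ | $8/7$ | $4/7$ | $5/7$ | $4/7$ | $12\delta/7$ |
| $V_{\rm on}^{-1}e_\beta$ | $4/7$ | $9/7$ | $17/28$ | $11/14$ | $13\delta/7$ |
| $V_{\rm end}^{-1}e_\alpha$ | $8/9$ | $4/9$ | $4/9$ | $2/9$ | $8\delta/9$ |
| $V_{\rm end}^{-1}q$ | $-4/9$ | $-2/9$ | $-17/36$ | $-11/18$ | $-13\delta/9$ |

All remaining columns of the inverses are columns of the identity. In particular, all three inverses are entrywise nonnegative.

Say that a matrix $B$ *sends* $x$ to $c$ if $c$ is the unique maximizer of $(B^{-1}x)(c)$ over $\{0,\dots,d\}$. We have the following facts.

- All three matrices send each $e_j$ to $j$.
- All three send $-(\mathbf 1+p+q)$ to $0$, since $\mathbf 1+p+q$ is positive.
- $V_{\rm off}$ sends $p$ to $\alpha$. For $q$, there is a tie between $\beta$ and $0$.
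- $V_{\rm on}$ sends both $p$ and $q$ to $0$. Indeed, $V_{\rm on}^{-1}p=e_\alpha-V_{\rm on}^{-1}e_\alpha$ and $V_{\rm on}^{-1}q=e_\beta-V_{\rm on}^{-1}e_\beta$ are negative.
- $V_{\rm end}$ sends $p$ to $\alpha$ and $q$ to $0$.

So the clock alternates between on and off as long as the tie for $q$ is resolved toward $\beta$. Otherwise it comes to rest at $V_{\rm end}$. The sentinel will resolve this tie.

#### Step 3: From gates to vectors

Extend each read vector $R_g$ to a vector $\mu_g\in\mathbb R^d$. For a memory gate, set both clock coordinates to zero. For a work gate, put $\rho_\pm=R_g(h_\pm)-W_g(h_\pm)$ and set
$$\mu_g(\alpha)=\tfrac43(2\rho_+-\rho_-),\qquad\mu_g(\beta)=\tfrac43(2\rho_--\rho_+).$$
For either kind of gate, then replace every zero coordinate other than the home by $\delta$.

Since $b\le N+1$ and $|w|\le S$, the head coordinates of a work gate's $\mu_g$ are within 1% of $L$, and its clock coordinates are within 1% of $4L/3$. For the sentinel, the same holds with $\Lambda$ in place of $L$. Thus every $\mu_g$ is zero at its home and positive elsewhere.

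The clock coordinates were chosen so that every work gate satisfies
$$(V_{\rm on}\mu_g)(h_\pm)=W_g(h_\pm).\tag{3}$$
This identity is what separates writing from reading.

For a work gate, also put
$$\omega_g=(V_{\rm on}\mu_g)(\beta)=\mu_g(\beta)-\mu_g(\alpha)/2>0.$$
This number does not depend on $\delta$. Let $\Omega$ be the sum of $\omega_g$ over all work gates except the sentinel, and fix $\Lambda=\max(L,3\Omega)$. The sentinel then has $\omega=(2\Lambda+10)/3>\Omega+1$.

Define the *effective weight* from $g'$ to $g$ by
$$
J_{g'g}=\begin{cases}(V_{\rm on}^{-1}\mu_{g'})(c_g)\,\mu_g(c_{g'})&\text{if $g'$ is a memory gate and $g$ is a work gate},\\ (V_{\rm on}\mu_{g'})(c_g)\,\mu_g(c_{g'})&\text{if $g'$ is a work gate and $g$ is a memory gate}.\end{cases}
$$
At $\delta=0$, the ordinary rows of $V_{\rm on}$ and $V_{\rm on}^{-1}$ are rows of the identity. Together with (3), this shows that $J_{g'g}\to W_{g'}(c_g)R_g(c_{g'})$ as $\delta\to0$. Hence, for small $\delta$, the effective weights give the same decisions as (1) throughout the simulation, and no input equals its threshold.

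Let $B_g=V_{\rm off}$ for a memory gate and $B_g=V_{\rm on}$ for a work gate. The point representing $g$ will have direction close to $-B_g\mu_g$. Under $B_g$, this direction lies on the boundary between clusters $c_g$ and $0$. We check that under the other two matrices it is not tied.

*Memory gates.* Both $V_{\rm on}^{-1}\mu_g$ and $V_{\rm end}^{-1}\mu_g$ are positive, since the inverses are nonnegative, their $\alpha$-columns are positive, and $\mu_g(\alpha)>0$. So both matrices send $-\mu_g$ to $0$.

*Work gates.* We need each of the vectors
$$V_{\rm on}\mu_g\qquad\text{and}\qquad V_{\rm end}^{-1}V_{\rm on}\mu_g=\mu_g+\mu_g(\beta)V_{\rm end}^{-1}q$$
to have a unique smallest coordinate among $0,\dots,d$.

- In both vectors, the clock coordinates are positive by the 1% estimates.
- In both, the ordinary coordinates are those of $\mu_g$ minus a common positive multiple of $\delta$. So the home is the unique smallest ordinary coordinate. It is negative and tends to zero with $\delta$.
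- In the first vector, the head coordinates are $w$ and $-w$, with $w=0$ for the sentinel. In the second, they are positive, because $\frac{11}{18}\cdot\frac43\cdot1.01<0.99$.

For small $\delta$, the minimum is therefore unique. It is at the home, except in the first vector when $w\ne0$, where it is at a head. Let $\pi_g$ be its position in the first vector. We now fix a sufficiently small $\delta$.

#### Step 4: The points and the run

For a small $\varepsilon>0$ and numbers $\tau,\tau_g$ chosen below, the instance consists of
$$e_1,\dots,e_d,\qquad p,\qquad\tilde q=q+\varepsilon\tau e_\beta,\qquad x_g=\varepsilon B_g(-\mu_g+\varepsilon\tau_ge_{c_g})\ \text{ for each gate }g,$$
together with a point $o=-(\mathbf 1+p+q)+O(\varepsilon)$ that makes the total zero. The number of points is
$$d+3+(rN+2S)+\big(2r(S+1)(N+1)+1\big)\le16rSN.$$

We use two kinds of clusterings. In both, $e_j$ is in cluster $j$ and $o$ is in cluster $0$.

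In an **on-clustering**, $p$ is in $\alpha$, $\tilde q$ is in $\beta$, and each work gate is in $\pi_g$. A memory gate is at home if it fires, and in $0$ otherwise. Its matrix is $V=V_{\rm on}+\varepsilon E+O(\varepsilon^2)$, with
$$E=E_{\rm on}-\sum_{g'\text{ firing}}\mu_{g'}e_{c_{g'}}^\top,\qquad E_{\rm on}=\tau e_\beta e_\beta^\top-\sum_{g'\text{ work}}V_{\rm on}\mu_{g'}e_{\pi_{g'}}^\top.$$

In an **off-clustering**, $p$, $\tilde q$ and all memory gates are in $0$. A work gate is in $0$ if it fires, and at home otherwise. Its matrix is $V=I+\varepsilon E+O(\varepsilon^2)$, with
$$E=E_{\rm off}+\sum_{g'\text{ firing}}V_{\rm on}\mu_{g'}e_{c_{g'}}^\top,\qquad E_{\rm off}=-\sum_{g'\text{ work}}V_{\rm on}\mu_{g'}e_{c_{g'}}^\top.$$

For small $\varepsilon$, all the untied assignments of Steps 2 and 3 persist. It remains to examine the boundary points. If $V=B_g+\varepsilon E+O(\varepsilon^2)$, then
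$$\varepsilon^{-1}V^{-1}x_g=-\mu_g+\varepsilon\big(\tau_ge_{c_g}+B_g^{-1}E\mu_g\big)+O(\varepsilon^2).$$
Among the coordinates $1,\dots,d$, all except the home are negative. So $x_g$ goes home if
$$D_g=\tau_g+(B_g^{-1}E\mu_g)(c_g)$$
is positive, and it goes to $0$ if $D_g$ is negative.

The same expansion applies to $\tilde q$ in an off-clustering, with $-q$ in place of $\mu_g$ and $\beta$ as the home. The point $\tilde q$ goes to $\beta$ or to $0$ according to the sign of
$$D=\tau-(E_{\rm off}\,q)(\beta)+\delta\sum_{g'\text{ firing}}\omega_{g'}.$$

Choose the free numbers in the following order.

1. Set $\tau=(E_{\rm off}\,q)(\beta)-\delta(\Omega+1)$. Then $D>0$ if the sentinel fires, and $D<0$ otherwise. This choice also fixes $E_{\rm on}$.
2. For a work gate, set $\tau_g=\theta_g-(V_{\rm on}^{-1}E_{\rm on}\mu_g)(c_g)$. In an on-clustering, $D_g=\theta_g-\sum_{g'\text{ firing}}J_{g'g}$. So the point goes to $0$ exactly when the gate fires.
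3. For a memory gate, set $\tau_g=-\theta_g-(E_{\rm off}\mu_g)(c_g)$. In an off-clustering, $D_g=\sum_{g'\text{ firing}}J_{g'g}-\theta_g$. So the point goes home exactly when the gate fires.

Let $C_0$ be the on-clustering that encodes the initial configuration. From an on-clustering that encodes $(f,z)$, one iteration gives the off-clustering with the correct work gates firing.

If $f<S$, the next iteration gives the on-clustering that encodes the next configuration. Consecutive clusterings differ in the position of $p$, so the run does not stop.

If $f=S$, the sentinel does not fire, and the next clustering has $V=V_{\rm end}+O(\varepsilon)$. Every point now has an untied assignment under $V_{\rm end}$. Making these assignments gives $V=V_{\rm end}+O(\varepsilon)$ again, so we have reached a fixed point. No step meets a tie or a singular matrix.

Finally, replace every point $x$ by $V(C_0)^{-1}x$. By Lemma 2.1, this does not change the run. The matrix of $C_0$ becomes the identity, so its successor $C_1$ is the standard start.

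**Size of the numbers.** The numbers $L$, $\Lambda$ and $\theta_g$ are bounded by polynomials in $d,S,N$. Also $b\ge1/(8N+8)$, and a nonzero $w$ has $|w|\ge1/2$. So the conditions on $\delta$ compare errors of at most $\delta$ times a polynomial with inverse-polynomial margins, and an inverse-polynomial $\delta$ suffices.

The numbers $\tau$ and $\tau_g$ are then polynomially bounded, and all strict inequalities in Step 4 have inverse-polynomial margins. The constants in the $O(\cdot)$ terms are polynomially bounded, uniformly over all firing patterns. So an inverse-polynomial $\varepsilon$ suffices, and the construction takes polynomial time. ∎

## 4 Exact Optimization & Cliques

The previous section concerns one heuristic. We now give lower bounds that apply to every algorithm.

**Theorem 4.1.** *Given a graph on $N$ vertices and an integer $K\le N$, one can construct in polynomial time $O(K^2N^2)$ rational points in dimension $4\lceil\sqrt K\rceil$, together with a rational threshold. The optimal score reaches the threshold if and only if the graph has a $K$-clique.*

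**Theorem 4.2.** *When $d$ is part of the input, finding a fixed point of k-cofactors, equivalently a local maximum of nonzero score, is PLS-complete.*

**Corollary 4.3.** *DMI-clustering is NP-hard, and W[1]-hard with parameter $d$. If it can be solved in time $g(d)\,n^{o(d^2)}\ell^{O(1)}$ for a computable function $g$, then $K$-Clique can be solved in time $g'(K)N^{o(K)}$ for a computable function $g'$.*

*Proof.* In Theorem 4.1 we have $d^2=O(K)$, and both $n$ and $\ell$ are $N^{O(1)}$. ∎

Both theorems follow by embedding a quadratic function in the score.

**Definition 4.4 (Switch).** A switch $g$ consists of two distinct clusters $c_g,c'_g\in\{0,\dots,d\}$, a rational *bias* $\gamma_g$, and a vector $a_g\in\mathbb Q^d$ such that
$$a_g(c_g)=a_g(c'_g)>a_g(j)\quad\text{for every other }j\in\{0,\dots,d\}.$$
Put $u_g=e_{c_g}-e_{c'_g}$. For a list of switches and a 0-1 vector $\xi$ indexed by them, define
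$$Q(\xi)=\sum_g\gamma_g\xi_g-\sum_{g<g'}\langle u_g,a_{g'}\rangle\langle u_{g'},a_g\rangle\,\xi_g\xi_{g'}.$$

**Lemma 4.5.** *Given a list of switches, one can construct in polynomial time a number $\varepsilon>0$ and an instance with one point per switch and $d+1$ further points. The instance has clusterings $C(\xi)$ with the following properties.*

1. *Flipping one bit of $\xi$ moves one point.*
2. *The matrix of $C(\xi)$ has positive determinant $1+\varepsilon^2(Q(\xi)+\mathrm{err})$, where $|\mathrm{err}|\le1/10$.*
3. *Every fixed point, and hence every optimal clustering, is some $C(\xi)$ up to renaming the clusters.*

*Proof.* Use the points
$$x_g=\varepsilon a_g+\varepsilon^2\gamma_g\frac{u_g}{\|u_g\|^2},\qquad y_j=e_j-\sum_{g:\,c'_g=j}x_g\quad(1\le j\le d),\qquad y_0=-\mathbf 1-\sum_{g:\,c'_g=0}x_g.$$
They sum to zero. In $C(\xi)$, put $y_j$ in cluster $j$. Put $x_g$ in $c_g$ if $\xi_g=1$, and in $c'_g$ otherwise. This gives (1).

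The matrix of $C(\xi)$ is $I+\sum_g\xi_gx_gu_g^\top$. Its determinant equals $\det(I+G)$, where $G$ has entries $\langle u_g,x_{g'}\rangle$ and is indexed by the switches with $\xi_g=1$. Since $\langle u_g,a_g\rangle=0$, the diagonal entries of $G$ are $\varepsilon^2\gamma_g$. The other entries are $\varepsilon\langle u_g,a_{g'}\rangle+O(\varepsilon^2)$. Expanding in principal minors gives $1+\varepsilon^2Q(\xi)+O(\varepsilon^3)$, which proves (2) for small $\varepsilon$.

For (3), consider a fixed point with matrix $V$. By Lemma 2.1(3), the matrix $V^{-1}[y_1\cdots y_d]$ has entries in $[-1,1]$, so its determinant is at most $d!$ in absolute value. Hence $|\det V|\ge1/(2\,d!)$ for small $\varepsilon$.

If some cluster contained none of $y_0,\dots,y_d$, its sum would be $O(\varepsilon)$. Then $\det V=O(\varepsilon)$, a contradiction. So we may rename the clusters so that $y_j$ lies in cluster $j$. Now $V=I+O(\varepsilon)$ and $V^{-1}x_g=\varepsilon(a_g+O(\varepsilon))$. By Lemma 2.1(1), the point $x_g$ lies in $c_g$ or $c'_g$.

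All implied constants are at most $2^{\mathrm{poly}(\ell)}$, and all gaps in Definition 4.4 are at least $2^{-\mathrm{poly}(\ell)}$, where $\ell$ is the length of the list. So $\varepsilon=2^{-\mathrm{poly}(\ell)}$ suffices. ∎

*Proof of Theorem 4.1.* Name the vertices $0,\dots,N-1$. Introduce $K$ *left* variables and $K$ *right* variables, each side numbered from $1$ to $K$. Each variable takes a vertex as its value.

For a left variable $s$ and a right variable $t$, define $F_{st}(z_s,z_t)\in\{0,1\}$ as follows. If $s$ and $t$ have the same number, it indicates that their values are equal. Otherwise it indicates that their values are adjacent. The integer-valued function $F=\sum_{s,t}F_{st}$ reaches its upper bound $K^2$ exactly when the graph has a $K$-clique.

**Hinges.** The number $y=z_s+Nz_t$ determines both values, so $F_{st}=\varphi(y)$ for a 0-1 function $\varphi$. The function $\varphi(y)+y^2$ has nonnegative second differences, and
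$$F_{st}=\big(\varphi(y)+y^2\big)+(z_s-Nz_t)^2-2z_s^2-2N^2z_t^2.$$
A convex integer-valued function on an integer interval is its minimum value plus a nonnegative integer combination of the functions $\max(0,\pm(y-i))$. Apply this to the first two terms, each a convex function of one linear form. We obtain
$$F(z)=F_0+\sum_h\max\big(0,\;A_hz_{s_h}+B_hz_{t_h}+\gamma_h\big)-\sum_\sigma\Gamma_\sigma z_\sigma^2.\tag{4}$$
There are $O(K^2N^2)$ hinges $h$, and all coefficients are polynomially bounded integers. The last sum runs over all variables, with $\Gamma_\sigma=2K$ on the left and $\Gamma_\sigma=2KN^2$ on the right.

**Addresses.** Split the coordinates into four groups of size $\lceil\sqrt K\rceil$. Give each variable $\sigma$ its own pair of coordinates $(\rho_\sigma,\kappa_\sigma)$. For left variables, take $\rho_\sigma$ from the first group and $\kappa_\sigma$ from the second. For right variables, use the third and fourth groups.

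**Switches.** Let $\eta>0$ be small, and let $L$ exceed all $|A_h|$ and $|B_h|$. We use two types of switches.

- For each variable $\sigma$ and each $i\in[N-1]$, a *value switch* has clusters $(\kappa_\sigma,0)$, bias $-\Gamma_\sigma(2i-1)$, and vector
$$a=-\eta^{-1}e_{\rho_\sigma}-\eta\sum_{j\ne\kappa_\sigma}e_j.$$
- For each hinge $h$ on variables $s,t$, a *hinge switch* has clusters $(\rho_s,\rho_t)$, bias $\gamma_h$, and vector
$$a=\eta\big(Le_{\rho_s}+Le_{\rho_t}+A_he_{\kappa_s}-B_he_{\kappa_t}\big).$$

Both types satisfy Definition 4.4. In $Q$, the coefficient between a hinge switch $h$ and a value switch of $\sigma$ is
$$\big(\mathbf 1[\rho_\sigma=\rho_s]-\mathbf 1[\rho_\sigma=\rho_t]\big)\big(A_h\mathbf 1[\kappa_\sigma=\kappa_s]-B_h\mathbf 1[\kappa_\sigma=\kappa_t]\big)=A_h\mathbf 1[\sigma=s]+B_h\mathbf 1[\sigma=t].$$
The mixed terms vanish because the two sides use disjoint coordinates. The coefficient between two switches of the same type is $O(\eta^2)$. Choose an inverse-polynomial $\eta$ for which these coefficients total at most $1/10$ in absolute value.

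Let $z_\sigma$ be the number of value switches of $\sigma$ that are set to one. Up to an error of $1/10$, the function $Q$ equals the sum of the biases of those switches plus
$$\sum_h\xi_h\,(A_hz_{s_h}+B_hz_{t_h}+\gamma_h).$$
For fixed $z$, it is best to use the first $z_\sigma$ value switches of $\sigma$, whose biases sum to $-\Gamma_\sigma z_\sigma^2$. Maximizing over each $\xi_h$ gives the hinges in (4). Thus
$$|\max Q-(\max F-F_0)|\le1/10.$$
By Lemma 4.5, the threshold $n\big(1+\varepsilon^2(K^2-F_0-\tfrac12)\big)$ has the required property. ∎

*Proof of Theorem 4.2.* A clustering of nonzero score is easy to find: put $d$ linearly independent points in clusters $1,\dots,d$, and all other points in cluster $0$. By Lemma 2.1(2), the problem is in PLS.

For hardness, we use the theorem of Schäffer and Yannakakis [14]. In a graph with nonnegative integer weights, it is PLS-complete to find a cut that cannot be improved by moving one vertex.

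Let the graph have $d$ vertices, and give non-edges weight zero. Replace the weight $w$ of every pair by $dw+1$. A move changes the number of cut pairs by at most $d-1$, so every improving move remains improving. We may therefore assume that all weights $w_{ij}$ are positive integers.

Create a switch for each vertex $i$, with clusters $(i,0)$, bias $\sum_{j\ne i}w_{ij}$, and vector
$$a_i(j)=-1\ \ (j<i),\qquad a_i(i)=0,\qquad a_i(j)=-2w_{ij}\ \ (j>i).$$
Then $Q(\xi)=\sum_{i<j}w_{ij}(\xi_i+\xi_j-2\xi_i\xi_j)$ is the weight of the cut $\xi$.

By Lemma 4.5, any fixed point yields a vector $\xi$. If moving one vertex improved this cut, $Q$ would increase by at least one. Then moving one point would increase the score, contradicting Lemma 2.1(2). ∎

## 5 Conclusion and Discussion

DMI-clustering searches over a $d\times d$ matrix, and in the worst case almost every entry of this matrix can hold an independent quantity. For fixed $d\ge6$, tie-free runs of k-cofactors can therefore be nearly as long as the enumeration of all linear partitions. For exact algorithms, the exponent is $\Theta(d^2)$ unless Clique has a $g(K)N^{o(K)}$ algorithm.

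Moving one point at a time repairs the cycling of k-cofactors, since each such move increases the score. However, Theorem 4.2 shows that no repair finds a local maximum in time polynomial in the input length, with $d$ unbounded, unless every problem in PLS can be solved in polynomial time.

Several questions remain open. Our exponents for k-cofactors differ by $O(d)$, and the simulation gives nothing for $d\le5$. For exact optimization, we have not determined the constant in front of $d^2$. Finally, our instances place many points close to cluster boundaries. Their runs survive sufficiently small perturbations, because they are tie-free, but the behavior of k-cofactors under substantial sampling noise is a separate question.
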